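# Moment Curve Simplex Gradients: Minimax Sample Sets When the Hessian Is Only Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature aligned simplex gradient (CASG) of Lengyel, Parpas, Kantas and Jennings uses the exact Hessian to place $d+1$ noisy function evaluations. For a positive definite Hessian with extreme eigenvalues $1$ and $\kappa$, it lowers the mean squared error from order $\kappa$ to order $\kappa^{1/2}$. We ask how much of this gain any method can keep when the Hessian is known only up to a fixed relative error. We use the quadratic model with Gaussian noise and one evaluation at the point of interest, and we ignore factors polynomial in $d$.

If $k$ eigenvalues of the estimate equal $\kappa$ and the rest equal $1$, the minimax exponent of $\kappa$ is exactly $\frac12+\frac1{2\lfloor d/k\rfloor}$. For these spectra we also determine the risk for every larger budget. For a geometric spectrum and $d\ge3$ the exponent is exactly $\frac23+\frac1{6(d-1)}$. The lower bounds hold for adaptive, randomized and nonlinear methods, and they are attained by sample sets on moment curves. In contrast, no sample set aligned with the eigenvectors has exponent below $\frac34$, and the CASG sample set, when its radius bound is inactive, has exponent at least $\frac32$. For general spectra, the minimax error is NP-hard to approximate within a factor $2^{d^c}$, for every fixed $c$.

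## 1. Introduction

When a system can only be observed through costly and noisy evaluations, its gradient is often estimated by interpolating $d+1$ values with an affine function. The quality of this simplex gradient depends strongly on where the values are taken. Lengyel, Parpas, Kantas and Jennings [10] found the best locations for a given Hessian, in dimensions that are powers of two. Their method, CASG, is far more accurate than forward differences on ill-conditioned problems.

The theory in [10] takes the Hessian to be exact, while the practical method reads it from a model fitted to earlier evaluations. This difference matters. A known quadratic term can be subtracted from the data, so only the error in the Hessian imposes a real limit. We find this limit for two families of spectra. Reaching it generally requires giving up alignment with the eigenvectors.

### 1.1. Related Works

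The closest work is [10]. Besides CASG, it proposes a heuristic, eCASG, which splits the eigendirections into cells and groups high curvature with low curvature. Our construction takes over this idea, with different cells and a different geometry inside each cell.

Error bounds for noisy linear interpolation under a scalar bound on the curvature are given in [3]. Lam, Li and Zhang [9] show that central differences are nearly minimax under a bound on the third order remainder. Hong, Lee and Yu [8] obtain optimal Hessian-dependent rates for zeroth order optimization with a Lipschitz Hessian as the budget tends to infinity. In these last two works the error is governed by the third order term. We study budgets below that of central differences, where the second order term cannot be cancelled.

Choosing a design to balance noise against an omitted quadratic term goes back to Box and Draper [4]. Gradient errors of noiseless interpolation on anisotropic simplices are studied in mesh generation [5, 11]. In particular, Shewchuk [11] observes that very thin triangles can be unusually accurate for a known Hessian, and that this effect is fragile. Proposition 6(ii) is an analogue of his observation for CASG.

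We know of no earlier minimax exponents or hardness results for the problem below. Our proofs use Bang's sign argument [1], the Bauer–Fike theorem [2], and a degree count familiar from minimal polynomial bases [6].

### 1.2. Contributions

All results concern the model of Section 2 and hold up to factors polynomial in $d$.

- Theorem 3 gives the minimax error for spectra with two levels, for every budget from forward to central differences. Theorem 4 gives it for geometric spectra and $d+1$ evaluations.
- Proposition 5 constructs the sample sets that attain these bounds.
- Proposition 8 is a lower bound for every spectrum. With $d+1$ evaluations it gives exponent at least $\frac12+\frac1{2d}$, so the exponent $\frac12$ of CASG never survives a fixed relative error.
- Proposition 6 shows that aligned sample sets cannot go below exponent $\frac34$, and that CASG can be worse than forward differences by an unbounded factor.
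- Theorem 10 shows that the problem for general spectra is NP-hard to approximate. The exact-Hessian problem in [10] is solved in $\mathcal O(d^3)$ operations.

### 1.3. Outline

Section 2 defines the minimax problem and Section 3 reduces it to an optimization over matrices. Section 4 contains the main theorems, the construction and the comparison with CASG. Section 5 treats general spectra. The longer proofs are in Appendix A.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite order. The matrix $Z$ has columns $z_a$ and rows $Z_p$, and $W$ has columns $w_a$. The relation $X\asymp Y$ means that $X/Y$ and $Y/X$ are at most $Cd^C$ for an absolute constant $C$.

## 2. Problem Statement and Set-Up

We estimate the gradient at the origin, given a Hessian estimate $A\succ0$. After a rotation, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Put $\kappa=\lambda_1/\lambda_d$. As in the objective of [10], we keep the Taylor expansion through second order.

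**Assumption 1.** The function is $f(x)=f(0)+g^Tx+\frac12x^THx$, where $f(0)$ and $g$ are arbitrary and, for a given $\delta\in(0,1]$,
$$(1-\delta)A\preceq H\preceq(1+\delta)A .$$
Equivalently, $H=A+\delta A^{1/2}EA^{1/2}$ with $E$ symmetric and $\|E\|\le1$.

**Assumption 2.** An evaluation at $x$ returns $\tilde f(x)=f(x)+\epsilon$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is given.

A **method with budget $n\ge d$** evaluates $\tilde f$ at the origin and at $n$ further points $s_1,\dots,s_n$, and returns an estimate $\hat g$. It may use randomness, choose each point from the earlier values, and process the data in any measurable way. The **minimax risk** is
$$\mathcal R_n(A)=\inf_{\text{methods}}\ \sup_f\ \mathbb E\|\hat g-g\|^2,$$
where $f$ ranges over the functions in Assumption 1. The simplex gradient has $n=d$, and $S=[s_1,\dots,s_n]$ is its difference matrix. We put no bound on the size of the points, so our lower bounds also hold under the constraint $\|S\|\le h$ of [10].

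## 3. Optimization Problem for the Minimax Sample Set

It is convenient to rescale the sample set to $Z=\sqrt{\delta/\sigma}\,S^TA^{1/2}$.

**Definition 1.** A **design** is a pair $Z,W\in\mathbb R^{n\times d}$ with $W^TZ=I$. For $1\le a\le d$ define the symmetric matrix $T^a$ and the number $\tau_a>0$ by
$$T^a_{bc}=w_a^T(z_b\circ z_c),\qquad \tau_a^2=\|w_a\|^2+\|T^a\|_F^2 .$$
The **cost** of the design is $\max_a\lambda_a\tau_a^2$. The infimum of the costs is $\Psi_n(A)$.

The two terms of $\tau_a^2$ measure the noise error and the approximation error in coordinate $a$. When $n=d$ we have $W^T=Z^{-1}$, so the sample set determines the design.

**Proposition 2.** *Under Assumptions 1 and 2,*
$$\frac{\delta\sigma}{160d^2}\,\Psi_n(A)\le\mathcal R_n(A)\le2n^2\,\delta\sigma\,\Psi_n(A).$$
*For $n=d$ and a fixed invertible $S$, the same bounds hold for the best estimator on that sample set, with $\Psi_d(A)$ replaced by the cost of its design.*

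*Proof.* Given a design, take $S^T=\sqrt{\sigma/\delta}\,ZA^{-1/2}$ and
$$\hat g=\sqrt{\delta/\sigma}\,A^{1/2}W^Ty,\qquad y_p=\tilde f(s_p)-\tilde f(0)-\tfrac12s_p^TAs_p. \tag{3.1}$$
Then $y_p=s_p^Tg+\frac\sigma2Z_pEZ_p^T+\epsilon_p-\epsilon_0$, and therefore
$$\mathbb E(\hat g_a-g_a)^2=\delta\sigma\lambda_a\Big(\tfrac14\operatorname{tr}(ET^a)^2+\|w_a\|^2+(\mathbf 1^Tw_a)^2\Big)\le2n\,\delta\sigma\lambda_a\tau_a^2 .$$
Summing over $a$ gives the upper bound.

For the lower bound put $\mu=\delta\sigma\Psi_n(A)/(16d^2)$, which we may assume is positive. Draw $f$ at random with $f(0)=0$, $g\sim\mathcal N(0,\Omega^2I)$ and $E=(G+G^T)/(4d)$. Here $G$ is independent of $g$ and has independent standard normal entries. Markov's inequality for $\|G\|_F^2$ shows that $\|E\|\le1$ with probability at least $\frac34$.

Fix a method, and condition on its randomness and on everything it observes. The likelihood of $(g,G)$ is the same as if the chosen points had been fixed in advance. Hence the posterior of $g$ is Gaussian with covariance
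$$(\Omega^{-2}I+S\Gamma^{-1}S^T)^{-1},\qquad \Gamma=\sigma^2\Big(I+\frac{(ZZ^T)\circ(ZZ^T)}{16d^2}\Big).$$
If $S$ has rank $d$, then $W=\Gamma^{-1}Z(Z^T\Gamma^{-1}Z)^{-1}$ completes $Z$ to a design, and
$$\big[(S\Gamma^{-1}S^T)^{-1}\big]_{aa}=\frac{\delta\lambda_a}{\sigma}\,w_a^T\Gamma w_a\ge\frac{\delta\sigma\lambda_a\tau_a^2}{16d^2}.$$
So $S\Gamma^{-1}S^T$ has an eigenvalue at most $\mu$. This is also true if $S$ has smaller rank. In some direction the posterior variance is thus at least $\mu_\Omega=(\Omega^{-2}+\mu^{-1})^{-1}$.

An interval of half-length $\sqrt{0.4}$ has standard normal measure below $\frac12$. Hence $\|\hat g-g\|^2\ge0.4\mu_\Omega$ with probability at least $\frac12$. With probability at least $\frac14$ this holds together with $\|E\|\le1$. The worst-case risk is therefore at least $\mu_\Omega/10$, and we let $\Omega\to\infty$. For a fixed $S$ the same argument applies with the cost of its design. ∎

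For $n=d$, (3.1) is the simplex gradient of $\tilde f(x)-\frac12x^TAx$.

**Remark.** Subtracting $\frac12x^TAx$ does not affect the exponents below. If we omit it and scale the sample set with $\delta=2$, the same computation bounds the error by $4n^2\sigma$ times the cost, for all $-2A\preceq H\preceq2A$.

## 4. Moment Curve Simplex Gradient

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $A$ has $k$ eigenvalues equal to $\kappa\ge1$ and $d-k$ equal to $1$, where $1\le k<d$. For $0\le r<k$,*
$$\mathcal R_{d+r}(A)\asymp\delta\sigma\,\kappa^{\frac12+\frac1{2m}},\qquad m=\Big\lfloor\frac{d-r}{k-r}\Big\rfloor .$$
*For $k\le r<d$ we have $\mathcal R_{d+r}(A)\asymp\delta\sigma$, and for $r\ge d$ we have $\mathcal R_{d+r}(A)=0$.*

With $d+1$ evaluations, the exponent $1$ of forward differences can thus be improved if and only if $k\le d/2$. As evaluations are added, the exponent stays above $\frac12$ until $r=k$, where it drops to $0$.

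**Theorem 4.** *Let Assumptions 1 and 2 hold, let $d\ge3$, and let $\lambda_a=\kappa^{(d-a)/(d-1)}$ with $\kappa\ge1$. Then*
$$\mathcal R_d(A)\asymp\delta\sigma\,\kappa^{\frac23+\frac1{6(d-1)}} .$$

### 4.1. Algorithm and Runtime

A **cell** is a set of $m$ eigendirections. Let $\mu_1$ be its largest eigenvalue, and list the others in *increasing* order as $\mu_2\le\dots\le\mu_m$. Put
$$\bar\mu=(\mu_1\cdots\mu_m)^{1/m},\qquad \phi=\sqrt{\mu_1\bar\mu}.$$
The cell is **admissible** if $m=1$ or $\mu_m\le\bar\mu$. For $m=1$ we take $Z=W=(1)$, which is a forward difference. For $m\ge2$ we use the following construction, where $C_j$ is the Chebyshev polynomial of degree $j$.

> **Algorithm 1** (design for an admissible cell)
>
> 1. Set $u_p=\cos\frac{2\pi p}{2m-1}$ for $0\le p<m$.
> 2. Set $\pi_1(u)=u$, and $\pi_a(u)=u^2C_{a-2}(u)$ for $2\le a\le m$.
> 3. Set $\eta_1=(\mu_1/\bar\mu)^{1/4}$, and $\eta_a=\eta_{a-1}\sqrt{\mu_a/\bar\mu}$ for $2\le a\le m$.
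> 4. Return $Z_{pa}=\eta_a\pi_a(u_p)$ and $W=Z^{-T}$.

The points lie on a linear image of the moment curve $(u,u^2,\dots,u^m)$. Forming $Z$ takes $\mathcal O(m^2)$ operations, and inverting it takes $\mathcal O(m^3)$.

**Proposition 5.** *The design of an admissible cell is well defined and has cost at most $650\,m^7\phi$.*

The proof is in Appendix A.1. Designs for disjoint cells combine as block diagonal matrices. This leaves every $\tau_a$ unchanged, so the cost is the largest cost of a cell.

One extra evaluation makes the cost of a single direction arbitrarily small. Indeed, the central difference $z=(\eta,-\eta)^T$, $w=z/(2\eta^2)$ has $\tau^2=1/(2\eta^2)$.

### 4.2. Intuition and Comparison with CASG

Let $A=\operatorname{diag}(\kappa,1,1)$ and $\sigma=\delta=1$. Algorithm 1 places three points on the twisted cubic
$$x=(\kappa^{-1/3}u,\ u^2,\ \kappa^{-1/6}u^3).$$
On this curve the two largest uncertain terms satisfy $\kappa x_1^2=\kappa^{1/3}x_2$ and $\kappa^{1/2}x_1x_2=\kappa^{1/3}x_3$. Interpolation assigns them to the flat coordinates, which have long steps, and they do not affect $\hat g_1$. All other terms are of the order of the noise or smaller. Each component of the error is therefore $O(\kappa^{1/3})$. Further flat directions lengthen this chain and lower the exponent.

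Aligned sample sets cannot do this. Call an invertible $S$ **aligned** if $SS^T$ commutes with $A$. CASG and eCASG, applied to $A$, are aligned.

We recall CASG for $d\ge2$ a power of two and $h$ so large that the radius bound is inactive [10, Section 4]. Its difference matrix has orthogonal rows, and its last row is constant. The squared row norms $\ell_a$ minimize
$$\frac{\nu^2}{4d\ell_d}+\sigma^2\sum_a\frac1{\ell_a}+\frac{\sigma^2d}{\ell_d},\qquad \nu=\sum_a\lambda_a\ell_a, \tag{4.1}$$
over positive $\ell$ with $\ell_d=\max_a\ell_a$. The minimum is the mean squared error when $H=A$, and the minimizer satisfies
$$\ell_d=\frac{\nu}{2\lambda_d}+\frac{2d(d+1)\sigma^2}{\nu\lambda_d},\qquad \ell_1^2=\frac{2d\sigma^2\ell_d}{\nu\lambda_1}. \tag{4.2}$$

**Proposition 6.** *Let Assumptions 1 and 2 hold and let $\lambda_d=1$. In (i) and (ii), let CASG be as just described.*

1. *(i) If $H=A$, the mean squared error of CASG is $\asymp\sigma\kappa^{1/2}$.*
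2. *(ii) Every estimator on the CASG sample set has worst-case risk at least $d^{-1/2}\delta^2\sigma\kappa^{3/2}$.*
3. *(iii) In any dimension, every estimator on a fixed aligned sample set has worst-case risk at least $\delta\sigma\kappa^{3/4}/(160d^3)$.*

*Proof.* (i) Since $\nu^2\ge4\kappa\ell_1\ell_d$, (4.1) is at least $\kappa\ell_1/d+\sigma^2/\ell_1\ge2\sigma\sqrt{\kappa/d}$. Taking $\ell_d=\sigma\sqrt\kappa$ and all other $\ell_a=\sigma/\sqrt\kappa$ makes it at most $3d\sigma\sqrt\kappa$.

(ii) The first equation in (4.2) gives $2\ell_d\ge\nu\ge\kappa\ell_1+\ell_d$. The second then gives $\ell_1^2\ge d\sigma^2/\kappa$. Thus $\ell_d\ge\kappa\ell_1\ge\sigma\sqrt{d\kappa}$. Every $s_p$ has last coordinate $\omega=\sqrt{\ell_d/d}$. The functions
$$f_\pm(x)=\tfrac12x^TAx\pm\delta\sqrt\kappa\,x_1(x_d-\omega)$$
satisfy Assumption 1 and agree at the origin and at every $s_p$. Their gradients at the origin are $2\delta\sqrt\kappa\,\omega$ apart, so the risk for one of them is at least $\delta^2\kappa\omega^2$.

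(iii) In a common eigenbasis of $A$ and $SS^T$, the columns of $Z$ are orthogonal, so $w_1=z_1/\|z_1\|^2$. Let $\psi$ be the cost. Since $z_1\circ z_1=\sum_aT^a_{11}z_a$,
$$\frac1{d\tau_1^2}\le\frac{\|z_1\|^2}{d}\le w_1^T(z_1\circ z_1\circ z_1)=\sum_aT^a_{11}T^1_{1a}\le\tau_1\sqrt{d\psi}.$$
With $\tau_1^2\le\psi/\kappa$ this gives $\psi\ge(\kappa/d)^{3/4}$. Now apply Proposition 2. ∎

For comparison, forward differences along the eigenvectors with steps $\sqrt{\sigma/\lambda_a}$ have risk at most $3d\sigma\kappa$. By (iii), aligned sets have a suboptimal exponent in Theorem 3 when $r=0$ and $k\le d/3$, and in Theorem 4 when $d\ge4$.

### 4.3. Proof of Theorem 3

The lower bounds rest on multiplying by a linear function that is not small at any sample point. The next lemma is Bang's argument [1].

**Lemma 7.** *For any vectors $y_1,\dots,y_N$ there is a unit vector $\alpha$ with $|y_p^T\alpha|\ge\|y_p\|/N$ for all $p$.*

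*Proof.* Discard the zero vectors and normalize the rest. Choose signs $\varepsilon_p$ that maximize the norm of $y=\sum_p\varepsilon_py_p$. Flipping one sign shows that $\varepsilon_py_p^Ty\ge1$. Since $\|y\|\le N$, we can take $\alpha=y/\|y\|$. ∎

Given a design, apply the lemma to the rows of $Z$ and put
$$v=Z\alpha,\qquad D=\operatorname{diag}(v),\qquad L=W^TDZ.$$
Row $a$ of $L$ is $(T^a\alpha)^T$. Hence
$$\|Z_p\|\le n|v_p|\ \text{ for all }p,\qquad \|\text{row }a\text{ of }L\|\le\tau_a\ \text{ for all }a. \tag{4.3}$$
From these two facts we prove the following in Appendix A.2.

**Proposition 8.** *Let $A\succ0$ be arbitrary, $0\le r<k\le d$, $n=d+r$ and $m=\lfloor(d-r)/(k-r)\rfloor$. Then*
$$\Psi_n(A)\ge\frac1{40n^6}\,\lambda_k^{\frac12+\frac1{2m}}\,\lambda_d^{\frac12-\frac1{2m}} .$$

*Proof of Theorem 3.* By Proposition 2 it suffices to estimate $\Psi_{d+r}(A)$.

Let $r<k$. The lower bound is Proposition 8. For the upper bound, use central differences in $r$ of the directions with eigenvalue $\kappa$. Put each of the other $k-r$ in a cell with $m-1$ directions of eigenvalue $1$, which is possible because $m(k-r)\le d-r$. These cells are admissible and have $\phi=\kappa^{\frac12+\frac1{2m}}$. The remaining directions form singleton cells with $\phi=1$. Proposition 5 gives the claim.

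Let $k\le r<d$. Central differences in the first $k$ directions and singleton cells elsewhere give $\Psi_{d+r}(A)\le2$. Proposition 8, with $d$ in place of $k$, gives $\Psi_{d+r}(A)\ge1/(40n^6)$.

If $r\ge d$, central differences in every direction give $\Psi_{d+r}(A)=0$. ∎

### 4.4. Proof of Theorem 4

In a geometric spectrum, many scales compete for the same flat directions. The next inequality, proved in Appendix A.3, accounts for this. The vector $v$ does not depend on $k$, $t$ or $y$, which allows us to combine several instances of it.

**Proposition 9.** *Consider a design with $n=d$, and let $v$ be as above. Let $1\le k\le d$, $t\ge\max_{a\le k}\tau_a$ and $P=\{p:|v_p|>1/(4d^4t)\}$. Then for every $y>0$,*
$$\prod_{p\in P}\big(y|v_p|\big)\le2\prod_{a\le k}(y\tau_a)\prod_{a>k}(1+y\tau_a).$$

*Proof of Theorem 4.* Write $\lambda_a=\rho^{2(d-a)}$ with $\rho\ge1$. Put $q=\lfloor d/3\rfloor$ and $\beta=\frac d3+\frac12$. By Proposition 2 we must show that $\Psi_d(A)\asymp\rho^{2(d-\beta)}$.

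*Upper bound.* Take the cells $\{j,\,d-2j+1,\,d-2j+2\}$ for $1\le j\le q$. As powers of $\rho^2$, their eigenvalues have exponents $d-j$, $2j-1$ and $2j-2$. The mean exponent is $\frac d3+j-1\ge2j-1$, so the cell is admissible, and $\phi$ has exponent $\frac{2d}3-\frac12=d-\beta$.

If $d=3q+1$, a singleton remains, whose $\phi$ has exponent $2q<d-\beta$. If $d=3q+2$, an admissible pair remains, whose $\phi$ has exponent $2q+\frac34<d-\beta$. Proposition 5 gives the upper bound.

*Lower bound.* Let $\varepsilon=1/(4d^4)$, and suppose that a design has cost at most $\varepsilon^2\rho^{2(d-\beta)}$. Then $\tau_a\le\varepsilon\rho^{a-\beta}$. For each $1\le k\le q$, apply Proposition 9 with
$$t=\varepsilon\rho^{k-\beta},\qquad y_k=\rho^{2k-q-\beta},\qquad P_k=\{p:|v_p|>\rho^{\beta-k}\}.$$
We have $y_k\tau_a\le\varepsilon\rho^{x_a}$, where $x_a=(a-d+2k-1)+(\frac d3-q)$. This exponent is nonnegative exactly when $a>d-2k$. Since $d-2k\ge k$, we obtain
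$$\prod_{p\in P_k}\big(y_k|v_p|\big)\le2\varepsilon(1+\varepsilon)^d\rho^{E_k}<\rho^{E_k}, \tag{4.4}$$
where
$$E_k=\sum_{a\le k}x_a+\sum_{a>d-2k}x_a=\tfrac32k(3k-2q-1).$$
Multiply (4.4) over $k=1,\dots,q$. The right side becomes $1$, because $\sum_kE_k=0$.

The sets $P_k$ increase with $k$. An index $p$ that first appears in $P_j$ contributes to the left side the factor
$$\prod_{k=j}^q\big(y_k|v_p|\big)=\big(\rho^{j-\beta}|v_p|\big)^{q-j+1}\ge1 .$$
So the left side is at least $1$, a contradiction. Hence $\Psi_d(A)\ge\rho^{2(d-\beta)}/(16d^8)$. ∎

## 5. General Spectra

For an arbitrary spectrum, choosing the cells in Proposition 5 is a combinatorial problem. The next theorem shows that no other kind of method avoids this difficulty.

**Theorem 10.** *Fix a positive integer $c$ and rational $\sigma>0$ and $\delta\in(0,1]$. Given a diagonal $A\succ0$ with rational entries written in binary, it is NP-hard to approximate $\mathcal R_d(A)$ within a factor $2^{d^c}$.*

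The proof, in Appendix A.4, uses spectra for which Proposition 9 has no slack. Any good design for such a spectrum splits into clusters of points, and the clusters solve an instance of 3-PARTITION. These spectra have exponentially large condition numbers.

## 6. Conclusion

In the quadratic model, a fixed relative error in the Hessian changes both the attainable accuracy and the shape of the best sample set. With an exact Hessian, one flat direction is enough for CASG to reach the exponent $\frac12$. With an estimated Hessian and a two-level spectrum, the exponent $\frac12+\frac1{2m}$ requires $m-1$ flat directions for each stiff one, and moment curves attain it.

We have not optimized the polynomial factors in $d$, so the results are informative mainly for large $\kappa$, and we make no numerical claims. Indefinite estimates, and methods that spend the evaluation at the origin elsewhere, are not covered by the matching bounds.

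## Appendix A. Proofs

### A.1. Proof of Proposition 5

For $m=1$ the cost is $2\phi$. Let $m\ge2$ and $V_{pa}=\pi_a(u_p)$.

*Conditioning of $V$.* The angles $2\pi p/(2m-1)$ lie in $[0,\pi)$ and differ from $\pi/2$ by odd multiples of $\pi/(4m-2)$. Hence $|u_p|\ge1/(2m)$. For a polynomial $Q=\sum_{j<m}b_jC_j$, Parseval's identity on $2m-1$ equispaced angles, which cover each node at most twice, gives
$$\sum_pQ(u_p)^2\ge\frac m4\|b\|^2. \tag{A.1}$$
Suppose $\|Vc\|\le1$, and put $Q(u)=c_1+u\sum_{a\ge2}c_aC_{a-2}(u)$. The vector with entries $Q(u_p)=(Vc)_p/u_p$ has norm at most $2m$. By (A.1),
$$|c_1|=|Q(0)|\le\sqrt m\,\|b\|\le4m .$$
Applying (A.1) to $(Q(u)-c_1)/u$ gives
$$\|(c_2,\dots,c_m)\|\le\frac2{\sqrt m}\cdot2m\,(2m+4m^{3/2}).$$
Together these give $\|c\|\le24m^2$. So $V$ is invertible and $\|V^{-1}\|\le24m^2$.

*Products.* Let $\gamma^a_{bc}$ be the coefficient of $\pi_a$ when $\pi_b\pi_c$ is interpolated at the nodes. As $|\pi_a|\le1$ on $[-1,1]$,
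$$T^a_{bc}=\frac{\eta_b\eta_c}{\eta_a}\gamma^a_{bc},\qquad|\gamma^a_{bc}|\le24m^{5/2},\qquad\|w_a\|\le\frac{24m^2}{\eta_a}.$$
The polynomial $\pi_b\pi_c$ has degree $b+c$ and is divisible by $u^2$. If $b+c\le m$, it lies in the span of $\pi_2,\dots,\pi_{b+c}$. Therefore $\gamma^1_{bc}\ne0$ requires $b+c>m$, and for $a\ge2$, $\gamma^a_{bc}\ne0$ requires $b+c\ge a$.

*Scales.* Put $\theta_a=\sqrt{\phi/\mu_a}$. The definitions give
$$\eta_1=1/\theta_1,\qquad\eta_m=\theta_1,\qquad\eta_{a-1}/\eta_a=\sqrt{\bar\mu/\mu_a}=\theta_1\theta_a\quad(a\ge2).$$
The last ratios are at least $1$ by admissibility, and they are nonincreasing in $a$. So the sequence $\eta$ is nonincreasing and log-convex. It follows that
$$\eta_b\eta_c\le\eta_1\eta_j\qquad\text{whenever }1\le j\le\min(m,\,b+c-1).$$
Taking $j=m$ shows that $\eta_b\eta_c/\eta_1\le\theta_1$ whenever $\gamma^1_{bc}\neq0$. For $a\ge2$, taking $j=a-1$ shows that $\eta_b\eta_c/\eta_a\le\eta_1\eta_{a-1}/\eta_a=\theta_a$ whenever $\gamma^a_{bc}\ne0$. Also $1/\eta_1=\theta_1$, and $1/\eta_a\le1/\theta_1\le\theta_a$ for $a\ge2$. Hence
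$$\tau_a^2\le576\,m^4(1+m^3)\,\theta_a^2\le650\,m^7\phi/\mu_a .\qquad∎$$

### A.2. Proof of Proposition 8

Take a design of cost $\psi$, and put $t=\sqrt{\psi/\lambda_k}$ and $\bar t=\sqrt{\psi/\lambda_d}$. Then $\tau_a\le t$ for $a\le k$, and $\|L\|\le\sqrt n\,\bar t$ by (4.3).

*A polynomial relation.* We seek polynomials $\xi(\zeta)=\sum_{j=0}^{m-1}\xi_j\zeta^j$ and $x(\zeta)=\sum_{j=0}^mx_j\zeta^j$, with $\xi_j\in\mathbb R^d$ and $x_j\in\mathbb R^k\times\{0\}^{d-k}$, such that
$$(\zeta I-D)Z\xi(\zeta)=Zx(\zeta). \tag{A.2}$$
There are $md+(m+1)k$ unknowns. The leading coefficient imposes the $d$ equations $\xi_{m-1}=x_m$, and the other coefficients impose $mn$ equations. The unknowns outnumber the equations by $(m+1)(k-r)-(d-r)>0$, so there is a nonzero solution.

Multiplying (A.2) by $W^T$ gives
$$(\zeta I-L)\xi(\zeta)=x(\zeta),\qquad\text{so}\qquad\xi_j=\sum_{i>j}L^{i-j-1}x_i . \tag{A.3}$$
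In particular $x$ is not the zero polynomial.

*Choice of a circle.* Let $\zeta_0=1/(10n^3t)$. The $n$ open intervals of radius $\zeta_0/(4n)$ around the numbers $|v_p|$ cannot cover $[\zeta_0/2,\zeta_0]$. Let $\varrho$ be an uncovered point. For complex $\zeta$ with $|\zeta|=\varrho$,
$$\frac{|v_p|}{|\zeta-v_p|}\le1+\frac{\varrho}{|\zeta-v_p|}\le5n .$$
By (A.2) and (4.3), every entry of $Z\xi(\zeta)$ has modulus at most $5n^2\|x(\zeta)\|$.

For $a\le k$, (A.3) shows that entry $a$ of $x(\zeta)$ equals $\zeta\,w_a^TZ\xi(\zeta)-(L\xi(\zeta))_a$. The other entries vanish. Thus
$$\|x(\zeta)\|\le\sqrt n\,t\,\big(5n^{5/2}\varrho\,\|x(\zeta)\|+\|\xi(\zeta)\|\big)\le\tfrac12\|x(\zeta)\|+\sqrt n\,t\,\|\xi(\zeta)\| . \tag{A.4}$$

*Conclusion.* Let $X=\max_{|\zeta|=\varrho}\|x(\zeta)\|>0$. Cauchy's estimate gives $\|x_i\|\le X\varrho^{-i}$. By (A.3), on the circle,
$$\|\xi(\zeta)\|\le\frac{m^2X}{\varrho}\max\Big(1,\frac{\|L\|}{\varrho}\Big)^{m-1}.$$
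Insert this in (A.4) at a point where $\|x(\zeta)\|=X$, and use $1/\varrho\le20n^3t$ and $m\le n$. With $N=40n^6$ we obtain
$$1\le Nt^2\max(1,Nt\bar t\,)^{m-1}.$$
So either $N\psi\ge\lambda_k$ or $(N\psi)^m\ge\lambda_k^{(m+1)/2}\lambda_d^{(m-1)/2}$. As $\lambda_d\le\lambda_k$, both cases give the claim. ∎

### A.3. Proof of Proposition 9

Here $W^T=Z^{-1}$ and $L=Z^{-1}DZ$. No row of $Z$ vanishes, so $D$ is invertible by (4.3). Let $\Pi$ be the projection onto the first $k$ coordinates, and put
$$\chi(s)=\det(I-\Pi-sL).$$
By (4.3) and Hadamard's inequality for the rows,
$$\max_{|s|=y}|\chi(s)|\le\prod_{a\le k}(y\tau_a)\prod_{a>k}(1+y\tau_a).$$

Conjugating by $Z$ gives
$$\chi(s)=\det D\cdot\det(D^{-1}-F-sI),\qquad F=D^{-1}Z\,\Pi W^T .$$
We have $\|D^{-1}Z\|\le d^{3/2}$ by (4.3), and $\|\Pi W^T\|\le\sqrt d\,t$. Hence $\|F\|\le d^2t$.

By the Bauer–Fike theorem, for $0\le\vartheta\le1$ the eigenvalues of $D^{-1}-\vartheta F$ lie in the closed discs of radius $\|F\|$ around the numbers $1/v_p$. By continuity, each component of their union contains as many eigenvalues as centres. So the eigenvalues $\omega_p$ of $D^{-1}-F$ can be labelled with $|\omega_p-1/v_p|\le2d^3t$. For $p\notin P$ this gives $|v_p\omega_p|\ge1-\frac1{2d}$.

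Since $\chi(s)=\prod_pv_p(\omega_p-s)$, Jensen's formula yields
$$\max_{|s|=y}|\chi(s)|\ge\prod_p|v_p|\max(y,|\omega_p|)\ge\Big(1-\frac1{2d}\Big)^d\prod_{p\in P}\big(y|v_p|\big)\ge\frac12\prod_{p\in P}\big(y|v_p|\big).\qquad∎$$

### A.4. Proof of Theorem 10

An instance of 3-PARTITION consists of positive integers $J,e_1,\dots,e_{3k}$ with $J/4<e_i<J/2$ and $\sum_ie_i=kJ$. It asks whether the $e_i$ split into $k$ groups of sum $J$. Such groups are necessarily triples. The problem is NP-complete even when the integers are written in unary [7]. We may assume $k\ge2$.

Put $d=4k$ and $M=2^{d^c+17}d^2$. For a power of two $\rho$, to be chosen below, define
$$\varepsilon_a=\rho^{-J}\ \ (a\le k),\qquad\varepsilon_{k+i}=\rho^{e_i},\qquad\lambda_a=\varepsilon_a^{-2}.$$
Note that $\prod_a\varepsilon_a=1$.

If the instance has a solution, join each triple to one index $a\le k$. These cells have $\bar\mu=1$, are admissible, and have $\phi=\rho^J$. By Proposition 5, $\Psi_d(A)\le650\cdot4^7\rho^J$.

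Conversely, we show that a design of cost at most $M^2\rho^J$ yields a solution. By Proposition 2, the risks in the solvable and unsolvable cases are then separated by a factor greater than $2^{2d^c}$, which proves the theorem.

Call a number, or the norm of a matrix, *bounded* if it is at most $M^{Q(d)}$ for a polynomial $Q$ that does not depend on the instance, the design or $\rho$. Write $X\approx Y$ if $X/Y$ and $Y/X$ are bounded. Only finitely many such polynomials occur below. We choose $\rho$ larger than all the corresponding bounds, with $\log\rho$ polynomial in $d$. Then $A$ has polynomial bit length.

With $t_0=\rho^{-J/2}$, the bound on the cost reads $\tau_a\le M\varepsilon_a/t_0$.

*Step 1: $t_0|v_p|\approx1$ for every $p$.* Apply Proposition 9 with $t=Mt_0$ and $y=t_0/\rho$. Since $\varepsilon_a\ge\rho$ for $a>k$, its right side is at most $2(2M/\rho)^d$. Hence
$$\rho^{d-|P|}\prod_{p\in P}\big(t_0|v_p|\big)\le2(2M)^d .$$
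Each factor in the product exceeds $1/(4d^4M)$. So $\rho^{d-|P|}$ is bounded, which forces $|P|=d$. Each factor is then bounded as well.

*Step 2: singular values.* Let $\Delta=\operatorname{diag}(\varepsilon_a)$ and $B=t_0\Delta^{-1}L$. By (4.3) the rows of $B$ have norm at most $M$. By Step 1, $|\det B|=\prod_p(t_0|v_p|)\approx1$. Thus $B$ and $B^{-1}$ are bounded. The ordered singular values of $t_0L=\Delta B$ are therefore $\approx$ the ordered numbers $\varepsilon_a$.

*Step 3: the points form $k$ clusters.* Let $Y$ consist of the first $k$ columns of $D^{-1}Z$. Its rows have norm at most $d$. The first $k$ rows of $W^TD$ form a left inverse of $Y$, which is bounded by Step 1 and $\|w_a\|\le Mt_0$. So $\det(Y^TY)\approx1$.

By the Cauchy–Binet formula, some $k$ rows of $Y$ have determinant $\approx1$ in modulus. These rows are then at mutual distances $\approx1$. Lemma 7, applied to their differences, gives a unit vector $\alpha'\in\mathbb R^k$ such that $u=Y\alpha'$ has $k$ entries at mutual distances $\approx1$.

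Between each two consecutive such entries, cut the real line at the midpoint of a largest gap between entries of $u$. This splits the indices into nonempty sets $P_1,\dots,P_k$. Every cut is at distance $\approx1$ from all entries of $u$.

*Step 4: the cluster projections are bounded.* Pad $\alpha'$ with zeros and put $L'=Z^{-1}\operatorname{diag}(Z\alpha')Z$. Row $a$ of $L'$ is $(T^a\alpha')^T$, so $t_0\Delta^{-1}L'$ is bounded. Hence
$$U=Z^{-1}\operatorname{diag}(u)Z=L^{-1}L'=B^{-1}\,(t_0\Delta^{-1}L')$$
is bounded.

The matrix $\Pi_j=Z^{-1}\operatorname{diag}(\mathbf 1_{P_j})Z$ is a spectral projection of $U$. It equals $\frac1{2\pi i}\oint(\zeta I-U)^{-1}d\zeta$ over a circle of bounded radius at distance $\approx1$ from all entries of $u$. On this circle,
$$\|(\zeta I-U)^{-1}\|\le\frac{\|\zeta I-U\|^{d-1}}{\prod_p|\zeta-u_p|}$$
is bounded. So $\Pi_j$ is bounded.

*Step 5: the partition.* Let the columns of $O_j$ be an orthonormal basis of the range of $\Pi_j$, and let $O=[O_1,\dots,O_k]$. The inverse of $O$ has block rows $O_j^T\Pi_j$, so $O$ and $O^{-1}$ are bounded.

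Each $\Pi_j$ commutes with $L$. Hence $O^{-1}(t_0L)O$ is block diagonal, and block $j$ has determinant of modulus $\prod_{p\in P_j}(t_0|v_p|)\approx1$. By Step 2, the ordered singular values of this block diagonal matrix are $\approx$ the ordered $\varepsilon_a$. Assigning them to their blocks splits $\{1,\dots,d\}$ into nonempty sets $I_1,\dots,I_k$ with
$$\prod_{a\in I_j}\varepsilon_a\approx1 .$$
Each of these products is an integer power of $\rho$, so by the choice of $\rho$ it equals $1$. Every $I_j$ must therefore contain an index $a\le k$, and so it contains exactly one. The integers $e_i$ with $k+i\in I_j$ then sum to $J$, which solves the instance. ∎
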